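# The Minimax Regret Relative to Randomized Finite-State Strategies for Loss Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential decision for individual sequences is considered under a bounded loss that depends on the previous action as well as the current one. The reference class consists of all randomized machines with $\gamma$ states. For this class, Merhav, Ordentlich, Seroussi, and Weinberger obtained a normalized regret of $O([(\ln n)/n]^{1/3})$, which later low-switching algorithms reduce to $O([(\ln n)/n]^{1/2})$. We show that the optimal rate is $[(\ln\ln n)/n]^{1/2}$. More precisely, for $\alpha$ possible observations and an arbitrary action space, an infinite-horizon scheme has normalized regret at most an absolute constant times
$$\sqrt{\frac{\alpha\gamma^3}{n}\,\ln\Big(1+\frac{\ln n}{\gamma}\Big)},$$
in expectation for all $n\ge2$, and almost surely for all large $n$. A converse is proved for every loss function with memory on finite spaces. Either one fixed action sequence is optimal up to an additive constant on all observation sequences, or the bound has the right order in both $n$ and $\gamma$, once $\gamma$ exceeds a constant and $n$ exceeds a polynomial in $\gamma$. For prediction with a switching cost, the order in $\alpha$ is right as well.

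**Index Terms:** Sequential decision, individual sequences, loss functions with memory, randomized finite-state machines, minimax regret, switching cost.

## 1 Introduction

A decision maker receives observations $x^n=x_1\cdots x_n$ from a finite alphabet $A$ of size $\alpha\ge2$, and must commit to an action $b_t\in B$ before seeing $x_t$. When the loss function has *memory*, the charge at time $t$ also involves the preceding action, and the total is
$$\mathcal L_b(x^n)=\sum_{t=1}^n\ell(b_{t-1},b_t,x_t),$$
with $b_0$ fixed. We scale $\ell$ to take values in $[0,1]$. A basic example is prediction with a switching cost, where $B=A$ and
$$\ell(b',b,x)=\tfrac12\,\mathbf 1\{b\ne x\}+\tfrac\kappa2\,\mathbf 1\{b\ne b'\},\qquad 0\le\kappa\le1. \tag{1}$$
An on-line strategy may randomize, and a bar over a loss denotes expectation over this randomization. The observation sequence is arbitrary, but does not react to the actions.

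Hannan [1] compared on-line strategies with the best constant action, and finite-state machines (FSMs) took the place of constant actions in [2, 3]. For memoryless losses, randomizing these machines does not improve their limiting performance [3] (see also [4]). Merhav, Ordentlich, Seroussi, and Weinberger [5] showed that, under losses with memory, a randomized machine can outperform its deterministic counterparts. They therefore adopted the class $\mathcal F_\gamma$ of *randomized* FSMs with $\gamma\ge2$ states. Such a machine has an initial state $s_1$, takes the action $b_t=g(s_t)$, and draws $s_{t+1}$ from $p(\cdot|s_t,x_t)$. Let $\bar{\mathcal L}^\gamma_{\min}(x^n)$ be the infimum of the expected loss over $\mathcal F_\gamma$. The minimax normalized regret is
$$R_n=\inf\ \max_{x^n}\ \frac1n\Big(\bar{\mathcal L}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)\Big),$$
where the infimum is over on-line strategies.

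The main result of [5] (Theorems 4 and 5 there) bounds $R_n$, for finite $B$, with a leading term of order $[\alpha\gamma^2(\ln n)/n]^{1/3}$. It applies exponential weighting, block by block, to a grid of polynomially many machines. Almost-sure convergence is also proved there, by an argument that gives a rate slower than $n^{-1/3}$.

The blocks have since been shown to be unnecessary. The lazy leader of Kalai and Vempala [6] and the shrinking dartboard of Geulen, Vöcking, and Winkler [7] compete with $\lambda$ experts while keeping both the expected regret and the expected number of switches at $O(\sqrt{n\ln\lambda})$. Applications to problems with memory appear in [8, 9], and high-probability bounds for deterministic experts in [10]. On the grid of [5], with $\beta=|B|$, these algorithms give
$$R_n=O\Big(\sqrt{(\alpha\gamma^2\ln n+\gamma\ln\beta)/n}\Big). \tag{2}$$
This is the best bound we know to follow from earlier work on the problem. Since $\sqrt{n\ln\lambda}$ is optimal for generic experts, further progress has to use the structure of $\mathcal F_\gamma$.

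In this paper we determine the order of $R_n$. Define
$$\psi_n=\gamma\ln\Big(1+\frac{\ln n}{\gamma}\Big),\qquad H_n=\alpha\gamma^2\psi_n .$$
First, we prove that $R_n\le8\sqrt{H_n/n}$ for every action space, finite or not. We always have $H_n\le\alpha\gamma^2\ln n$, and the ratio of the two sides vanishes whenever $\gamma=o(\ln n)$. For fixed $\gamma$, $H_n\sim\alpha\gamma^3\ln\ln n$. Second, we attain the same rate almost surely, although the loss of a randomized machine need not obey any law of large numbers. Third, we prove a matching lower bound for every loss function with memory on finite spaces, except those for which the observations can simply be ignored.

Several earlier ideas enter the proofs. The upper bound uses chaining [11, 12], together with the collision and restriction method developed for the coin problem by Brody and Verbin [13], Steinberger [14], and Steinke, Vadhan, and Wan [15]. The lower bound uses the block argument of Ben-David, Pál, and Shalev-Shwartz [16], and recursive amplification of a small bias as in Valiant [17] (see also [13, 18]). Our amplifier compares runs of outcomes, a device found in the work of Hellman and Cover [19] and Freivalds [20].

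Section 2 develops two schemes for generic experts. Section 3 bounds the sensitivity of a machine to its transition probabilities. Section 4 derives the upper bounds, and Section 5 proves the converse.

## 2 On-line strategies for parametric sets of experts

In this section an expert $F$ is any randomized on-line strategy. Its expected loss at time $t$, a function of $x^t$, is denoted by $\bar\ell_t(F)$. Suppose that a set $\mathcal F$ of experts has a parametrization $\zeta:\mathcal F\to[0,1]^D$ such that, for some integer $\Lambda\ge1$, all $x^n$, and $2\le t\le n$,
$$|\bar\ell_t(F)-\bar\ell_t(F')|\le\Lambda\,\|\zeta(F)-\zeta(F')\|_\infty . \tag{3}$$

**General Approach.** A single fine grid would put a factor $\ln n$ in the regret even for constant $\Lambda$. We therefore arrange exponential weights on a tree, as in [12], and change experts lazily, as in [6, 7].

Fix $J\ge1$ with $4^{-J}\le1/n$. For $1\le j\le J$, take nested partitions of $[0,1]^D$ into cubes of side $4^{-j}/\Lambda$. The cubes that meet $\zeta(\mathcal F)$ are the nodes at depth $j$ of a tree whose root is $[0,1]^D$. A node at depth $j$ has at most $N_j$ children, where $N_0=(4\Lambda)^D$ and $N_j=4^D$ for $j\ge1$. At each time $t\ge2$, the expected losses of the experts in such a node differ by at most $4^{-j}$.

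Choose one expert in each leaf, and identify the leaf with it. For an inner node $u$ at depth $j$, with children $v$, define recursively
$$w_t(v|u)\propto\exp\Big\{-\eta_j\sum_{2\le i<t}\bar\ell_i(v)\Big\},\qquad \bar\ell_t(u)=\sum_vw_t(v|u)\bar\ell_t(v),$$
where $\eta_j=\sqrt{8\cdot4^j\ln N_j/(3n)}$. Let $\pi_t$ be the law of the leaf reached by descending from the root according to $w_t$. It depends only on $x^{t-1}$.

The strategy simulates all leaf experts. Using independent randomness, it maintains a leaf $F_t\sim\pi_t$ by maximal coupling, so that $\Pr\{F_t\ne F_{t-1}\}$ equals the total variation distance $\|\pi_t-\pi_{t-1}\|$. At time $t$ it copies the action of $F_t$.

**Theorem 1** *Under (3), for every $x^n$, $n'\le n$, and $F\in\mathcal F$, this strategy satisfies*
$$\bar{\mathcal L}(x^{n'})\le\bar{\mathcal L}_F(x^{n'})+\sqrt{3nD\ln(16\Lambda)}+2 .$$

*Proof:* Consider exponential weighting with parameter $\eta$ over $N$ alternatives whose losses at each time lie in an interval of length $r$. Its regret over at most $n$ steps is at most $(\ln N)/\eta+\eta nr^2/8$ [21, Theorem 2.2]. Apply this at each node on the path from the root to the leaf containing $F$. The bounds telescope to
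$$\sum_{t=2}^{n'}\big[\bar\ell_t(\mathrm{root})-\bar\ell_t(F)\big]\le1+\sum_{j<J}\Big(\frac{\ln N_j}{\eta_j}+\frac{\eta_jn\,16^{-j}}8\Big).$$

To count the switches, interpolate from $w_t(\cdot|u)$ to $w_{t+1}(\cdot|u)$ through the distributions proportional to $w_t(v|u)e^{-\theta\eta_j\bar\ell_t(v)}$, $0\le\theta\le1$. The speed of this path in total variation is $\eta_j/2$ times the mean absolute deviation of $\bar\ell_t(v)$, hence at most $\eta_j4^{-j}/4$. Coupling two descents level by level gives
$$\|\pi_{t+1}-\pi_t\|\le\tfrac14\sum_{j<J}\eta_j4^{-j}.$$

For $t\ge2$, the strategy incurs the loss of the simulated expert $F_t$ unless $F_t\ne F_{t-1}$. Its expected loss at that time is thus at most $\bar\ell_t(\mathrm{root})+\|\pi_t-\pi_{t-1}\|$. Charging 1 for the first step, the regret is at most
$$2+\sum_{j<J}\Big(\frac{\ln N_j}{\eta_j}+\frac38\eta_jn4^{-j}\Big)\le2+\sqrt{\tfrac32nD}\,\Big(\sqrt{\ln(4\Lambda)}+\sqrt{\ln4}\Big).$$
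The claim follows from $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$. $\square$

**From Expected to Realized Loss.** An expert may toss a single coin that decides all its actions, and then deviate from its expected loss by order $n$. The next construction removes such upward deviations from any strategy. It is a variant of the shrinking dartboard [7], run over the random seeds of the strategy and with a larger resampling probability.

Represent the given strategy by a seed $\omega$ with law $\mu$, so that it is deterministic given $\omega$. Let $c_t(\omega)\in[0,1]$ be its loss at time $t$, and let $\bar{\mathcal L}_t=E_\mu\sum_{i\le t}c_i$. For $0<\eta\le1$, let $\mu_t$ be the law proportional to $\exp\{-\eta\sum_{i<t}c_i\}\,d\mu$.

The new strategy draws $\omega_1\sim\mu$, and at time $t$ takes the action prescribed by $\omega_t$. After seeing $x_t$, it keeps this seed with probability $\exp\{-\eta(2c_t(\omega_t)+1)\}$. Otherwise a *renewal* occurs at $t$, and $\omega_{t+1}$ is drawn afresh from $\mu_{t+1}$. Let $\mathcal L'_t$ be the realized loss of the new strategy on $x^t$.

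**Theorem 2** *For every $x^n$ and $t\le n$, $E\mathcal L'_t\le\bar{\mathcal L}_t+4\eta n$. Moreover, for every $u>0$,*
$$\Pr\Big\{\max_{t\le n}(\mathcal L'_t-\bar{\mathcal L}_t)\ge4\eta n+u\Big\}\le5e^{-\eta u}.$$

*Proof:* Let $X_t$ be $\sum_{i\le t}c_i(\omega_i)$ plus the number of renewals through time $t$. Then $\mathcal L'_t\le X_t$. For any bounded function $\phi$,
$$E\big[e^{\eta(X_t-X_{t-1})}\phi(\omega_{t+1})\,\big|\,\omega_t=\omega\big]=e^{-\eta(c_t(\omega)+1)}\phi(\omega)+\big(e^{\eta(c_t(\omega)+1)}-e^{-\eta c_t(\omega)}\big)E_{\mu_{t+1}}\phi .$$
Put $a_t=E_{\mu_t}e^{-\eta c_t}$ and $a'_t=E_{\mu_t}e^{\eta c_t}$. The $\mu_t$-average of the right-hand side is $z_tE_{\mu_{t+1}}\phi$, where $z_t=e^\eta a'_t-(1-e^{-\eta})a_t$. By induction, with $Z_t=z_1\cdots z_t$,
$$E\big[e^{\eta X_t}\phi(\omega_{t+1})\big]=Z_t\,E_{\mu_{t+1}}\phi . \tag{4}$$

Since $a_t\ge e^{-2\eta}a'_t$,
$$z_t/a'_t\le1+(e^\eta-1)(1-e^{-3\eta})\le1+6(\cosh\eta-1)\le1+3.5\eta^2 .$$
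Hoeffding's lemma gives $a_ta'_t\le e^{\eta^2/4}$, so $z_t\le e^{4\eta^2}/a_t$. Also $a_1\cdots a_t=E_\mu\exp\{-\eta\sum_{i\le t}c_i\}\ge e^{-\eta\bar{\mathcal L}_t}$. Hence
$$Z_t\le\exp\{\eta\bar{\mathcal L}_t+4\eta^2n\}. \tag{5}$$
By (4), $Y_t=e^{\eta X_t}/Z_t$ has mean 1. Jensen's inequality and (5) prove the first claim.

Call $\tau$ a *checkpoint* if it is a renewal time or $\tau=n$. Given the history through a renewal at $\tau$, the next seed has law $\mu_{\tau+1}$. Restarting the induction for (4) shows that $Y_n$ then has conditional mean $Y_\tau$. Decomposing according to the first checkpoint with $Y_\tau\ge y$, we get
$$\Pr\{Y_\tau\ge y\text{ at some checkpoint}\}\le1/y. \tag{6}$$

Now let $t$ be the first time, if any, at which $\mathcal L'_t-\bar{\mathcal L}_t\ge4\eta n+u$. This time is recognized before the renewal decision at $t$. Each decision yields a renewal with conditional probability at least $1-e^{-\eta}$. So, with conditional probability at least $1-e^{-1}$, there is a checkpoint $\tau\in[t,t+1/\eta]$. There $X_\tau\ge\mathcal L'_t$ and $\bar{\mathcal L}_\tau\le\bar{\mathcal L}_t+1/\eta$, so (5) gives $Y_\tau\ge e^{\eta u-1}$. By (6), the probability in the theorem is at most $e^{1-\eta u}/(1-e^{-1})\le5e^{-\eta u}$. $\square$

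## 3 Sensitivity of randomized FSM experts

With the transition probabilities as coordinates, (3) can require $\Lambda$ of order $n$. We show that in logarithmic coordinates $\Lambda$ is only polylogarithmic in $n$, for fixed $\gamma$.

We begin with machines driven by fair coins. A *program* of length $n$ and width $k$ consists of finite sets $V_0=\{v_0\},V_1,\dots,V_n$ with $|V_t|\le k$ for $t<n$, maps $f_t^+,f_t^-:V_{t-1}\to V_t$, and a payoff $h:V_n\to[0,1]$. Independent fair signs $\epsilon_t$ generate the path $v_t=f_t^{\epsilon_t}(v_{t-1})$. Let $h_t(v)$ be the expected payoff starting from $v\in V_t$, and put
$$I=\sum_{t=1}^nE\big|h_t(f_t^+(v_{t-1}))-h_t(f_t^-(v_{t-1}))\big| .$$

For constant $k$, a bound of order $(\log n)^{k-2}$ is known [14], [15, Appendix B]. The proof below follows the method of those papers. To get the dependence on $k$ that we need, we let a restriction fail to reduce the width at some positions, and treat those positions by induction on the length.

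**Lemma 1** *Let $m\ge4$ be an integer and $s=\log_2(2m)/(m-1)$. Then $I\le(2m)^{k-1}n^s$.*

*Proof:* Note that $0<s\le1$. We use induction on $k$ and, for each $k$, on $n$. If $k=1$ or $n=1$, only the last term of $I$ can be nonzero, and $I\le1$.

Let $Z=h(v_n)$. Every program satisfies $2\sum_tE[\epsilon_tZ]\le I$. Exchange $f_t^+(v)$ and $f_t^-(v)$ wherever necessary to ensure that
$$h_t(f_t^+(v))\ge h_t(f_t^-(v))\quad\text{for all }t,v. \tag{7}$$
This changes neither the law of the path nor $I$, and afterwards $I=2\sum_tE[\epsilon_tZ]$. Fixing some of the signs, and composing maps, produces a program in the remaining signs. Its width is at most the largest number of vertices reachable just before a remaining position.

Suppose that for some $t<n$ both $f_t^+$ and $f_t^-$ have images of size $k$. They are then bijections, and summing (7) over $v$ shows that it holds with equality at this $t$. Thus $E[\epsilon_tZ]=0$, and conditioning on $\epsilon_t$ reduces the claim to length $n-1$. We may therefore assume that each $t<n$ has a *contracting* sign, whose map has an image of size at most $k-1$.

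Let $T$ be a nonempty residue class modulo $m$ in $\{1,\dots,n\}$, and condition on the signs outside $T$. Call $t\in T$ *narrow* if it is the first element of $T$, or if one of the $m-1$ preceding signs is contracting. Before a narrow position at most $k-1$ vertices are reachable. Let $W$ be the set of the other positions in $T$. Then $|W|<n$ and $E|W|\le n2^{-(m-1)}$.

Conditioning further on the signs in $W$ leaves a program of width $k-1$. So the narrow positions contribute at most $(2m)^{k-2}n^s$ to $2\sum_tE[\epsilon_tZ]$. Conditioning instead on the narrow signs shows that $W$ contributes at most $(2m)^{k-1}|W|^s$. By concavity, $E|W|^s\le n^s/(2m)$. Each of the at most $m$ classes therefore contributes at most $2(2m)^{k-2}n^s$. $\square$

**Lemma 2** *Let $S_0,\dots,S_n$ be a Markov chain on $\gamma$ states, with $S_0$ fixed and transition matrices $P_1,\dots,P_n$. Let $h$ take values in $[0,1]$, and let $h_t=P_{t+1}\cdots P_nh$. Then*
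$$\sum_{t=1}^nE|h_t(S_t)-h_{t-1}(S_{t-1})|\le e^{3\psi_n}.$$

*Proof:* Put $u=(\ln n)/\gamma$, so that $e^{3\psi_n}=(1+u)^{3\gamma}$. Martingale increments are orthogonal, so the sum is at most $\sqrt n=e^{\gamma u/2}$. This suffices for $u\le16$, where $u\le6\ln(1+u)$.

Let $u>16$. Draw mutually independent random maps $f_t^\pm$ such that $f_t^\pm(v)$ has law $P_t(v,\cdot)$, and realize the chain as $S_t=f_t^{\epsilon_t}(S_{t-1})$. Given the maps, this is a program of width $\gamma$. Its expected payoff function $\hat h_t$ depends only on the maps after time $t$, and has mean $h_t$. Two applications of Jensen's inequality give
$$\begin{aligned}E|h_t(S_t)-h_{t-1}(S_{t-1})|&\le E|h_t(f_t^+(S_{t-1}))-h_t(f_t^-(S_{t-1}))|\\&\le E|\hat h_t(f_t^+(S_{t-1}))-\hat h_t(f_t^-(S_{t-1}))| .\end{aligned}$$
Apply Lemma 1 with $m=1+\lceil u/\ln2\rceil$. Then $n^s\le(2m)^\gamma$ and $2m\le3(1+u)\le(1+u)^{3/2}$. The sum is thus at most $(2m)^{2\gamma}\le(1+u)^{3\gamma}$. $\square$

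After relabeling, all machines in $\mathcal F_\gamma$ have the same state set and initial state. Let $G=\ln(1+n\gamma)$, and let $\zeta(F)\in[0,1]^{2\alpha\gamma^2}$ list the numbers
$$G^{-1}\ln\big(1+n\gamma\,p(s|s',x)\big)\qquad\text{and}\qquad\ell(g(s'),g(s),x)$$
over all $s',s,x$. Recording the losses in place of the actions is what removes the dependence on $B$.

**Lemma 3** *For $n\ge2$, this parametrization satisfies (3) for every $\Lambda\ge9Ge^{3\psi_n}$.*

*Proof:* Let $F,F'$ have transition probabilities $p,p'$, and put $r=\|\zeta(F)-\zeta(F')\|_\infty$. We may assume that $rG\le1$. With $\delta=e^{rG}-1\le2rG$, we have entrywise
$$|p-p'|\le\delta\Big(\min\{p,p'\}+\frac1{n\gamma}\Big). \tag{8}$$
Write $\bar\ell_t(F)=E_Fh(s_{t-1})$, where
$$h(s')=\sum_sp(s|s',x_{t-1})\,\ell(g(s'),g(s),x_t).$$
By (8), the corresponding function for $F'$ differs from $h$ by at most $r+2\delta$.

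It remains to compare $E_Fh(s_{t-1})$ with $E_{F'}h(s_{t-1})$. Let $P_i,P'_i$ be the two transition matrices for the letter $x_i$. Consider the chain $S_0,\dots,S_{t-2}$ with matrices $P^\theta_i=(1-\theta)P_i+\theta P'_i$, and define $h_i$ for it as in Lemma 2. The rows of $P'_i-P_i$ sum to zero, so
$$\frac d{d\theta}E_\theta h(S_{t-2})=\sum_{i=1}^{t-2}E_\theta\sum_s(P'_i-P_i)(S_{i-1},s)\,\big[h_i(s)-h_{i-1}(S_{i-1})\big].$$
By (8), $|P'_i-P_i|\le\delta(P^\theta_i+1/(n\gamma))$ entrywise. Since $\psi_n$ increases with $n$, Lemma 2 bounds the derivative in absolute value by $\delta(e^{3\psi_n}+1)$. Altogether,
$$|\bar\ell_t(F)-\bar\ell_t(F')|\le r+\delta(e^{3\psi_n}+3)\le9Ge^{3\psi_n}r.\qquad\square$$

## 4 On-line strategies for randomized FSM experts

**Finite Horizon Case.** Apply the scheme of Theorem 1 to $\mathcal F_\gamma$, with the parametrization of Lemma 3. Then transform it as in Theorem 2, with $\eta=\frac14\sqrt{H_n/n}$. When $n\le64H_n$, use any strategy instead. Denote the realized loss by $\mathcal L_{\rm fh}$.

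**Theorem 3** *For every action space, every loss function with values in $[0,1]$, every $n\ge2$, and every $x^n$,*
$$\max_{t\le n}\ \frac1n\Big(\bar{\mathcal L}_{\rm fh}(x^t)-\bar{\mathcal L}^\gamma_{\min}(x^t)\Big)\le8\sqrt{\frac{\alpha\gamma^3}n\ln\Big(1+\frac{\ln n}\gamma\Big)}=8\sqrt{\frac{H_n}n}.$$
*Moreover, for every $v>0$,*
$$\Pr\Big\{\max_{t\le n}\ \frac1n\Big(\mathcal L_{\rm fh}(x^t)-\bar{\mathcal L}^\gamma_{\min}(x^t)\Big)\ge(8+v)\sqrt{\frac{H_n}n}\Big\}\le5e^{-vH_n/4}.$$

*Proof:* Both claims are trivial if $n\le64H_n$. Otherwise, since $\psi_n\ge\psi_2>0.59$, we have $n>75\gamma^2\ge300$, and hence $\psi_n\ge2$. Also
$$G\le\ln(1+n^2)\le2(1+\ln n)\le2e^{\psi_n}.$$
We can therefore take an integer $\Lambda\le20e^{4\psi_n}$, for which $\ln(16\Lambda)\le7\psi_n$. With $D=2\alpha\gamma^2$, Theorem 1 bounds the expected regret on every prefix by $\sqrt{42nH_n}+2\le7\sqrt{nH_n}$. Now apply Theorem 2, with $4\eta n=\sqrt{nH_n}$ and $u=v\sqrt{nH_n}$. $\square$

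**Infinite Horizon Case and Almost-Sure Convergence.** Take any action at time 1. For each $j\ge1$, restart the scheme of Theorem 3, with horizon $2^j$, on the segment $2^j\le t<2^{j+1}$. Denote the realized loss by $\mathcal L_{\rm ih}$.

**Theorem 4** *For every infinite observation sequence and every $n\ge2$,*
$$\frac1n\Big(\bar{\mathcal L}_{\rm ih}(x^n)-\bar{\mathcal L}^\gamma_{\min}(x^n)\Big)\le35\sqrt{\frac{H_n}n}.$$
*With probability one, the same inequality holds for the realized loss $\mathcal L_{\rm ih}(x^n)$ for all sufficiently large $n$.*

*Proof:* Let $y_j$ be the part of $x^n$ in segment $j$. Conditioned on its state at the start of the segment, a machine in $\mathcal F_\gamma$ acts on $y_j$ as a member of $\mathcal F_\gamma$. Its expected loss there is thus at least $\bar{\mathcal L}^\gamma_{\min}(y_j)-1$, where the unit allows for a preceding action other than $b_0$. For the same reason, the on-line loss there is at most $\mathcal L_{\rm fh}(y_j)+1$.

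Since $2\le\sqrt{2^jH_n}$, Theorem 3 shows that segment $j$ adds at most $9\sqrt{2^jH_n}$ to the expected regret. This bound also covers time 1, with $j=0$. The first claim follows from $\sum_{j:\,2^j\le n}2^{j/2}\le3.42\sqrt n$.

For the second claim, take $v=1$ in Theorem 3. Since $H_N\ge16\ln(1+\frac12\ln N)$, the failure probability in segment $j$ is at most $5(1+\frac j2\ln2)^{-4}$. By the Borel–Cantelli lemma, almost surely only finitely many segments fail. The realized regret is then at most $34.2\sqrt{nH_n}$ plus a finite quantity independent of $n$. $\square$

## 5 Lower bounds for general loss functions with memory

Throughout this section $B$ is finite, $\beta=|B|$, and $A=\{0,\dots,\alpha-1\}$. Call $\ell$ *degenerate* if there are a periodic action sequence $b^*$ and a constant $C$ such that
$$\mathcal L_{b^*}(x^n)\le\mathcal L_b(x^n)+C\quad\text{for all }n,\ x^n,\text{ and }b_1\cdots b_n .$$
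Such a loss has $R_n\le C/n$. We show that Theorem 3 is of optimal order for all other losses.

**Ties.** A *tie* of period $Q$ consists of two $Q$-periodic action sequences $b^{(0)},b^{(1)}$, a $Q$-periodic sequence of distributions $q_t$ on $A$ with $\rho=\max_tq_t(0)<1$, and constants $C_0\ge0$, $c_0>0$. Let $y_t\sim q_t$ be independent, and let $\mathcal L^{(i)}=\sum_{t=1}^K\ell(b^{(i)}_{t-1},b^{(i)}_t,y_t)$. For every positive multiple $K$ of $Q$ we require:

- **(T1)** $\mathcal L^{(0)}$ and $\mathcal L^{(1)}$ have a common mean $\mu_K$, and every fixed action sequence $b_0\cdots b_K$ has expected loss at least $\mu_K-C_0$.
- **(T2)** $E|\mathcal L^{(0)}-\mathcal L^{(1)}|\ge c_0\sqrt K$.

**Lemma 4** *Every non-degenerate loss function has a tie.*

*Proof:* Let $\mathcal Q_P$ be the set of $P$-periodic sequences $q$ of distributions on $A$, a product of simplices. For a periodic action sequence $b$, let $\Phi_b(q)$ be its long-run expected loss per step under $q$. This is an affine function on $\mathcal Q_P$. Put $Q=\beta!\,P$, and let $\Phi^*(q)$ be the minimum of $\Phi_b(q)$ over the $Q$-periodic sequences $b$.

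Consider any $b_0\cdots b_K$ with $K$ a multiple of $P$. If $K\ge\beta P$, two of $b_0,b_P,\dots,b_{\beta P}$ coincide. The stretch between them has a length dividing $Q$, and so costs at least $\Phi^*(q)$ per step in expectation. Remove it and repeat. This shows that the expected loss of $b_0\cdots b_K$ is at least
$$K\Phi^*(q)-\beta P. \tag{9}$$
In particular, $\Phi^*(q)$ is the minimum of $\Phi_b(q)$ over all periodic $b$, and does not depend on which period $P$ is used for $q$.

Suppose first that $\Phi^*$ is affine on every $\mathcal Q_P$. Let $b^*$ be a $\beta!$-periodic minimizer for the constant sequence of uniform distributions. On each $\mathcal Q_P$, the function $\Phi_{b^*}-\Phi^*$ is affine, non-negative, and zero at a relative interior point. Hence it vanishes identically.

Given $x^n$ and $b_1\cdots b_n$, let $P$ be the least multiple of $\beta!$ with $P\ge n$. Extend both sequences arbitrarily to length $P$, and then periodically. With $q_t$ the point mass at $x_t$,
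$$\mathcal L_{b^*}(x^n)\le P\Phi_{b^*}(q)+1\le P\Phi_b(q)+1\le\mathcal L_b(x^n)+\beta!+1 .$$
So $\ell$ is degenerate, contrary to assumption.

Thus $\Phi^*$ is not affine on some $\mathcal Q_P$. It is a minimum of finitely many affine functions, so two distinct ones, $\Phi_{b^{(0)}}$ and $\Phi_{b^{(1)}}$, attain the minimum at some $q$ in the relative interior. Indeed, a minimizer that was unique everywhere would be the same throughout that connected set. Now (9) gives (T1).

The difference of the two losses over one period $Q$ has mean zero. It is not identically zero on $A^Q$, since $\Phi_{b^{(0)}}\ne\Phi_{b^{(1)}}$. Each $q_t$ has full support, so this difference has positive variance, and $\rho<1$. Finally, $\Delta=\mathcal L^{(0)}-\mathcal L^{(1)}$ is a sum of $K/Q$ independent copies of this bounded variable. Hölder's inequality $E|\Delta|\ge(E\Delta^2)^{3/2}/(E\Delta^4)^{1/2}$ gives (T2). $\square$

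From now on a tie is fixed, and $n_0$ denotes a sufficiently large constant depending only on $Q,\rho,C_0,c_0$.

**General Approach.** We store many bits in the transition probabilities of a machine. The observations instruct the machine to retrieve these bits one at a time, and to break the tie according to each.

Let $F_\sigma$, $\sigma\in\{0,1\}^D$, be machines on a common set of at most $\gamma$ states, two of which are marked $s^{(0)}$ and $s^{(1)}$. The family is *readable* at horizon $n$ if the following hold.

- **(R1)** For each $i\le D$ there is a word of length at most $n^{1/3}$, depending only on $\sigma_1\cdots\sigma_{i-1}$, with this property. From any state, it takes $F_\sigma$ to $s^{(1-\sigma_i)}$ with probability at most $0.1$, and to an unmarked state with probability at most $1/n$.
- **(R2)** Started in $s^{(i)}$ and fed $y=y_1\cdots y_K$, $K\le n$, the machine takes the actions $b^{(i)}_1\cdots b^{(i)}_K$ except with probability at most $\delta(y)$. Here $\delta$ depends on neither $\sigma$ nor $i$, and $E\delta(y)\le1/n$ under the source of the tie.

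**Lemma 5** *If $n\ge n_0$ and there is a readable family with $1\le D\le n^{1/4}$, then $R_n\ge\frac{c_0}3\sqrt{D/n}$.*

*Proof:* Prefix zeros to the words of (R1), so that all have length $T=\lfloor n^{1/3}\rfloor$. Let $K$ be the largest multiple of $Q$ with $D(T+K)\le n$. Generate $x^n$ in $D$ rounds. Round $i$ consists of the word for $\sigma_1\cdots\sigma_{i-1}$, followed by a fresh block $y_1\cdots y_K$ from the source. The bit $\sigma_i$ is then defined as the index of the smaller of $\mathcal L^{(0)},\mathcal L^{(1)}$ on this block, with 0 in case of equality. Fill the remaining positions, fewer than $DQ$, with zeros.

For any on-line strategy, each $y_t$ is independent of the two actions with which it is charged. Its loss may therefore be replaced by the $q_t$-average without changing the expectation. By (T1), the strategy loses at least $\mu_K-C_0$ per block in expectation.

Now condition on $x^n$, which determines $\sigma$. By (R1) and (R2), the expected loss of $F_\sigma$ on a block is at most
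$$\min\{\mathcal L^{(0)},\mathcal L^{(1)}\}+0.1\,|\mathcal L^{(0)}-\mathcal L^{(1)}|+1+K\big(\delta(y)+1/n\big),$$
where the unit accounts for the action preceding the block. By (T1) and (T2), the mean of this quantity is at most $\mu_K-0.4c_0\sqrt K+3$. The unnormalized regret, averaged over $x^n$, is thus at least
$$D\big(0.4c_0\sqrt K-C_0-T-Q-3\big).$$
Here $K\ge n/D-T-Q$ and $\sqrt{n/D}\ge n^{3/8}$, while $T\le n^{1/3}$. For $n\ge n_0$, the expression is at least $\frac{c_0}3\sqrt{nD}$. $\square$

It remains to store order $\psi_n$ readable bits in each of order $\alpha\gamma^2$ transition probabilities. The machine has no reset input, and the alphabet may be binary. Instructions and random blocks must therefore share the same letters.

**Theorem 5** *If $\ell$ has a tie of period $Q$, $\gamma\ge544Q$, and $n\ge\max\{n_0,(\alpha\gamma)^{16}\}$, then*
$$R_n\ge10^{-4}\,c_0\sqrt{H_n/n}.$$

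*Proof:* *Parameters.* Let $k$ be the largest power of two with $k\le\gamma/68$. Then $k\ge8$ and $k>\gamma/136$. Put
$$d=\min\Big\{k,\Big\lfloor\frac{\ln n}{64}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{\ln n}{32d}\Big\rfloor,\qquad m=\lfloor d\log_2L\rfloor-4,\qquad D=\alpha k^2m .$$
For $n\ge n_0$ we have $d\ge8$ and $L\ge2$, so $m\ge\frac38d\log_2L$. If $d<k$, then $\psi_n\le\ln n\le128d$. If $d=k$, then $(\ln n)/\gamma\le L$, so $\psi_n\le136k\ln(L^2)\le189\,d\log_2L$. In both cases $m\ge\psi_n/504$, and hence $D\ge10^{-7}H_n$. Also $D\le(\alpha\gamma)^2\ln n\le n^{1/4}$. By Lemma 5, it suffices to construct a readable family with this $D$.

Split $\sigma$ into consecutive groups of $m$ bits, one for each $(x,i,j)\in A\times\{1,\dots,k\}^2$. Encode the group $a_1\cdots a_m$ as
$$\theta_{x,i,j}=\frac1{2k}\Big(1+\sum_{\nu=1}^ma_\nu2^{-\nu}+2^{-m-1}\Big)\in\Big[\frac1{2k},\frac1k\Big].$$

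*The machine.* Picture a token in one of $w=6k$ cells, numbered $0,\dots,w-1$. Cells $0,\dots,k$ are *data cells*. The others are *work cells*, two of which are named $u_*$ and $v_*$. Command $e\in\{1,\dots,5\}$ with argument $x\in A$ has the codeword $1^e0x$, of at most seven letters. The commands act as follows.

1. Rotate all $w$ cells cyclically by one place.
2. Rotate cells $1,\dots,w-1$ cyclically by one place, fixing cell 0.
3. If the token is in cell 0, move it to cell 1.
4. From cell $i\in\{1,\dots,k\}$, move the token to cell $j\in\{1,\dots,k\}$ with probability $\theta_{x,i,j}$, and to cell 0 with the remaining probability. From cell 0, move it to cell 0 or 1 with equal probabilities. Leave it in place in a work cell.
5. Enter the state $s^{(1)}$ if the token is in $v_*$, and $s^{(0)}$ otherwise.

A *command state* records the cell of the token and one of the 11 proper prefixes of codewords. Its action is arbitrary. The *home* state has the token in $u_*$ and the empty prefix. A letter that does not continue a codeword sends the machine home.

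There are also $16Q$ *holding states* $(i,\varphi,c)$, with $i\in\{0,1\}$, a phase $\varphi$ modulo $Q$, and a counter $c\in\{0,\dots,7\}$. The action is $b^{(i)}_\varphi$, and $s^{(i)}=(i,1,0)$. Every letter advances the phase. A nonzero letter resets the counter to 0. The letter 0 increments it with probability $\varepsilon=(1-\rho)n^{-1/4}$, and an increment from 7 sends the machine home. The total number of states is $66k+16Q\le\gamma$.

*Holding and release.* Let $\delta(y)$ be the probability of leaving the holding states while reading $y$ from $s^{(i)}$. Leaving requires eight increments within a single run of zeros. A union bound over their positions gives
$$E\delta(y)\le n\varepsilon^8\Big(\sum_{j\ge1}\rho^j\Big)^7\le1/n,$$
which proves (R2).

A long run of zeros, on the other hand, resets the machine. After three zeros it is either home or holding, and zeros keep it home. From any holding state, the expected number of zeros needed to get home is at most $8/\varepsilon$. By repeated use of Markov's inequality, a run of
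$$U=3+\lceil16/\varepsilon\rceil\lceil\log_2n\rceil$$
zeros takes any state home with probability at least $1-1/n$.

*Elementary gates.* For distinct cells $u,v$, let $[u\to v]_1$ be the following word. Use command 1 to bring $u$ to position 0, and command 2 to bring $v$ to position 1. Apply command 3, and undo the two rotations in reverse order by completing their cycles. These $2w$ commands move a token from $u$ to $v$, and return a token in any other cell to its place.

For distinct work cells $u,v$, a *gate* $[u\to v]_p$ is a word, with a designated set of further work cells called its *scratch cells*, that acts as follows. A token starting in $u$ ends in $v$ with probability $p$, and in $u$ otherwise. A token starting in any other non-scratch work cell ends where it started.

The word $[u\to v]_1$ is a gate without scratch cells. So is the word consisting of $[u\to i]_1$, command 4 with argument $x$, $[j\to v]_1$, and $[j'\to u]_1$ for all data cells $j'\ne j$. Its probability is $\theta_{x,i,j}$ for $i,j\ge1$, and $1/2$ for $(i,j)=(0,1)$. Call these gates *elementary*. Each has at most $7(2w(k+2)+1)\le\gamma^2$ letters, and none of these words depends on $\sigma$. The *cost* of a gate is the number of elementary gates in it.

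*Composite gates.* The following constructions apply to any choice of end cells. The symbols $c,c'$ denote new scratch cells. All component gates share one pool of scratch cells, disjoint from $\{u,v,c,c'\}$.

(a) *Constant.* Let $\tau=\sum_{\nu=1}^r\tau_\nu2^{-\nu}$, with binary digits $\tau_\nu$. Apply $[u\to c]_1$. For $\nu=1,\dots,r$, apply $[c\to v]_{1/2}$ if $\tau_\nu=1$, and $[c\to u]_{1/2}$ otherwise. Finish with $[c\to u]_1$. This gate has probability $\tau$ and cost $r+2$.

(b) *Power.* Given gates of probability $p$ and cost at most $N$, apply $[u\to c]_1$, then $L$ repetitions of
$$[c\to c']_p\ \ [c\to u]_1\ \ [c'\to c]_1,$$
and finally $[c\to v]_1$. This gate has probability $p^L$ and cost at most $4LN$.

(c) *Race.* Given gates of probabilities $p,p'$ and costs at most $N$, apply $M$ repetitions of
$$[u\to c]_{1/2}\ \ [u\to v]_p\ \ [c\to c']_{p'}\ \ [c\to u]_1,$$
and then $[c'\to u]_1$. One repetition sends a token from $u$ to $v$ with probability $p/2$, to $c'$ with probability $p'/2$, and back to $u$ otherwise. The gate therefore has probability
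$$\frac p{p+p'}\Big[1-\Big(1-\frac{p+p'}2\Big)^M\Big],$$
and its cost is at most $5MN$. Exchanging $p$ and $p'$ gives a second gate. The two new probabilities have ratio $p/p'$, and their sum exceeds $0.95$ if $M(p+p')\ge6$.

*Reading a bit.* Consider the bit $a_\nu$ in the group encoded by $\theta=\theta_{x,i,j}$. The preceding bits determine
$$\tau=\frac1{2k}\Big(1+\sum_{\nu'<\nu}a_{\nu'}2^{-\nu'}+2^{-\nu}\Big),$$
which has $r=m+\log_2(2k)$ binary digits. The numbers $2k\theta$ and $2k\tau$ lie in $[1,2]$ and differ by at least $2^{-m-1}$. Hence $|\ln(\theta/\tau)|\ge2^{-m-2}$. Moreover, $\theta>\tau$ exactly when $a_\nu=1$.

Apply (c) to the pair $(\theta,\tau)$ with $M=6k$. Then repeat the following stage $d$ times: apply (b) to both gates of the current pair, and apply (c) to the results with $M=6\cdot3^L$. A pair with sum above $0.95$ has a member above $1/3$, so the condition $M(p+p')\ge6$ holds at every stage. The final pair $(p,p')$ satisfies
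$$p+p'>0.95,\qquad p/p'=(\theta/\tau)^{L^d}.$$
Since $L^d\ge2^{m+4}$, we get $p>0.93$ if $a_\nu=1$, and $p\le e^{-4}$ if $a_\nu=0$.

The construction uses $4d+3$ scratch cells. Together with $u_*$ and $v_*$, these fit among the $5k-1$ work cells. The cost after the first race is at most $30k(r+2)$. Each stage multiplies the cost by at most $120L3^L\le e^{4L}$, and $e^{4Ld}\le n^{1/8}$.

The word required in (R1) consists of $U$ zeros, the gate $[u_*\to v_*]_p$, and command 5. It depends only on the preceding bits. Since $\gamma^3\le n^{3/16}$, its length is at most
$$U+30k(r+2)\gamma^2n^{1/8}+7=O(n^{5/16}\ln n),$$
which is below $n^{1/3}$ for $n\ge n_0$. It ends in an unmarked state with probability at most $1/n$, and in the wrong marked state with probability at most $0.07+1/n\le0.1$. This proves (R1). $\square$

Theorems 3 and 5, together with Lemma 4, give the following classification.

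**Theorem 6** *Let $\ell$ be a loss function with memory on finite spaces. If $\ell$ is degenerate, then $R_n\le C/n$ for all $\gamma$. Otherwise there are positive constants $c,\gamma_0,n_0$, depending only on $\ell$, such that*
$$c\,\sqrt{\frac{H_n}n}\le R_n\le8\sqrt{\frac{H_n}n}$$
*for all $\gamma\ge\gamma_0$ and $n\ge\max\{n_0,(\alpha\gamma)^{16}\}$. In particular, $R_n=\Theta\big(\sqrt{(\ln\ln n)/n}\big)$ for each fixed $\gamma\ge\gamma_0$.*

For the loss (1) the constants do not depend on the alphabet, and two states suffice once there are four letters.

**Corollary 1** *There are absolute constants $c>0$ and $n_0$ such that, for the loss (1), $R_n\ge c\sqrt{H_n/n}$ whenever $n\ge\max\{n_0,(\alpha\gamma)^{16}\}$ and either $\gamma\ge544$ or $\alpha\ge4$.*

*Proof:* The uniform distribution on $\{0,1\}$ and the constant actions 0 and 1 form a tie with $Q=1$, $\rho=1/2$, $C_0=0$, and $c_0=1/4$. Theorem 5 thus covers $\gamma\ge544$.

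Let $2\le\gamma<544$ and $\alpha\ge4$, and put $m=\lfloor\log_2((\ln n)/15)\rfloor$. Use only the states $s^{(0)},s^{(1)}$, with actions 0 and 1. The letters 0 and 1 leave the state unchanged, which gives (R2). The letter 2 leads to $s^{(0)}$. Each letter $x\ge3$ fixes $s^{(1)}$, and moves $s^{(0)}$ to $s^{(1)}$ with probability $40^{-j_x}$, for an integer $0\le j_x<2^m$.

For $0\le j<2^m$, consider the letter 2 followed by $3\cdot40^j\le3n^{1/4}$ copies of $x$. This word ends in $s^{(1)}$ with probability at least $1-e^{-3}$ if $j_x\le j$, and at most $3/40$ otherwise. Let the $m$ bits assigned to $x$ be the successive answers in a binary search for $j_x$. Then (R1) holds with $D=(\alpha-3)m\le n^{1/4}$. Since $H_n\le544^3\alpha\ln(1+\ln n)=O(D)$, Lemma 5 completes the proof. $\square$

**Discussion.** The closing discussion of [5] weighs the richness of the randomized reference class against its larger regret. Theorem 6 measures that price. For finite $B$ there are only finitely many deterministic $\gamma$-state machines, so the normalized regret relative to them is $O(n^{-1/2})$ [6, 7]. For every non-degenerate loss and fixed $\gamma\ge\gamma_0$, randomized transitions raise this rate by a factor of order exactly $\sqrt{\ln\ln n}$. The case $\kappa=0$ of (1) shows that the factor is present in ordinary prediction as well.

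The quantity $\psi_n$ is, up to constants, the number of bits of each transition probability that matter over $n$ steps. It is of order $\gamma\ln\ln n$ for small machines, and reaches the order $\ln n$ used by the grid of [5] only when $\gamma$ is of order $\ln n$.

The constants above are far from matching. The lower bounds also do not cover horizons shorter than $(\alpha\gamma)^{16}$ or, apart from Corollary 1, machines with fewer than $\gamma_0$ states. Like the scheme of [5], ours uses a number of experts exponential in $\alpha\gamma^2$.

## References

[1] J. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, vol. III, pp. 97–139, Princeton, 1957.

[2] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[3] N. Merhav and M. Feder, "Universal schemes for sequential decision from individual data sequences," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1280–1292, 1993.

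[4] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni, "Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences," arXiv:2612.03834, 2026.

[5] N. Merhav, E. Ordentlich, G. Seroussi, and M. J. Weinberger, "On sequential strategies for loss functions with memory," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1947–1958, 2002.

[6] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, pp. 291–307, 2005.

[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[8] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inform. Theory*, vol. 60, pp. 2823–2834, 2014.

[9] O. Anava, E. Hazan, and S. Mannor, "Online convex optimization against adversaries with memory and application to statistical arbitrage," arXiv:1302.6937, 2013.

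[10] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *Proc. COLT*, 2018.

[11] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Ann. Statist.*, vol. 27, pp. 1865–1895, 1999.

[12] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," in *Proc. COLT*, 2017.

[13] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. FOCS*, pp. 30–39, 2010.

[14] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," in *Proc. IEEE Conf. Computational Complexity*, 2013.

[15] T. Steinke, S. Vadhan, and A. Wan, "Pseudorandomness and Fourier growth bounds for width 3 branching programs," arXiv:1405.7028, 2014.

[16] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

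[17] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, pp. 363–366, 1984.

[18] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," ECCC Report TR21-083, 2021.

[19] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[20] R. Freivalds, "Probabilistic two-way machines," in *Proc. Mathematical Foundations of Computer Science*, pp. 33–45, 1981.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
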